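\documentclass[9pt,technote]{IEEEtran}
\usepackage{cite}
\usepackage{amssymb}
\usepackage[cmex10]{amsmath}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\DeclareMathOperator{\E}{E}

\begin{document}

\title{A Short Proof of the Stability Criterion for Switched Linear Systems
  with Fixed Plus Exponential Dwell Times}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  This paper revisits continuous-time switched linear systems with finitely
  many modes, in which each mode is held for a fixed time and is then left at
  constant transition rates. Xiong, Lam, Shu and Mao showed that such a system
  is stochastically stable if and only if certain coupled linear matrix
  inequalities are feasible. A short, self-contained proof of their theorem is
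  given, with zero fixed dwell times and absorbing modes allowed. Both
  directions come from one recursion for the expected quadratic cost:
  sufficiency by induction, and necessity by one differentiation. The proof
  also gives the exact cost of a stable system, which is worked out in an
  example.
\end{abstract}

\begin{IEEEkeywords}
  Dwell time, linear matrix inequalities, random switching, stochastic
  stability.
\end{IEEEkeywords}

\section{Introduction}
\label{sec:introduction}

A switched system moves among several modes, each with its own differential
equation, under the command of a switching signal. Its stability depends on
the timing of the switches as well as on the modes themselves. Background can
be found in \cite{Liberzon} for deterministic signals and in
\cite{MaoYuan,CFT} for random ones.

When the signal is a finite Markov chain and the modes are linear, stochastic
stability is characterized by coupled Lyapunov equations \cite{JC,FLJC}.
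Xiong, Lam, Shu and Mao \cite{XLSM} extended this criterion to signals that
must spend a fixed time in each mode before a Markovian transition can occur.
An equivalent criterion, together with results on $H_\infty$ control, was
reported in \cite{Auto18}. General dwell time distributions have been treated
through Volterra renewal equations in \cite{AHS12,AHS13}. Spectral radius
tests were obtained in \cite{OM,OP} by sampling the state at renewal instants.
Those tests assume bounded intervals between the renewals, whereas the dwell
times of \cite{XLSM} are unbounded.

This paper gives a simpler proof of \cite[Theorem~1]{XLSM}. The idea is to
charge the cost of each fixed dwell interval to the switch that starts it. A
switch into mode $j$ at state $y$ then has a price $y^{T}W_{j}y$, where
$W_{j}$ is a Gramian. Such switches occur at rate $\pi_{ij}$ during the random
part of a stay in mode $i$. On average, their price therefore only changes the
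weight of the running cost from $I$ to $I+\sum_{j\ne i}\pi_{ij}W_{j}$, and a
strict homogeneous matrix inequality absorbs any such weight by scaling.

By comparison, the proof in \cite{XLSM} deletes the fixed dwell intervals to
obtain an auxiliary Markovian system with state jumps. It must then show that
the two systems have the same stability, which takes two further lemmas and a
comparison of the costs on the deleted and the remaining intervals. After
that, sufficiency uses an infinitesimal generator and Dynkin's formula, and
necessity uses a small-time expansion of a finite-horizon cost followed by two
limits. None of these steps is needed here, and neither is renewal theory,
spectral theory or the criterion for Markovian systems. The only probabilistic
tools are conditioning on the first switch, Tonelli's theorem and monotone
convergence.

The ingredients are classical. Iterating a first-jump identity, and converting
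costs paid at jumps into running costs, are standard for piecewise
deterministic processes \cite{Davis}. Conditioning on the first transition
also underlies the renewal equations of \cite{AHS12,AHS13}. Using the expected
remaining cost as a Lyapunov function follows \cite{JC,XLSM}, and the states
at which we restart the system are the post-jump states of the auxiliary
system in \cite{XLSM}. The contribution is to combine these ideas so that one
identity proves the whole theorem.

\textit{Notation:} $\mathbb{S}^{+}$ is the set of real symmetric positive
definite $n\times n$ matrices, and inequalities between symmetric matrices are
meant in the sense of quadratic forms. We write $I$ for the identity matrix,
$X^{T}$ for the transpose of $X$, $\norm{\cdot}$ for the Euclidean norm and
$\E\{\cdot\}$ for expectation. Integrals and expectations of nonnegative
quantities may equal $+\infty$, with the convention $0\cdot\infty=0$.

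\section{Problem Formulation}
\label{sec:formulation}

The system under study is
\begin{equation}
  \label{eq:sys}
  \dot{x}(t)=A_{r(t)}x(t),\qquad x(0)=x_{0}\in\mathbb{R}^{n},
\end{equation}
where $r(t)\in\mathcal{M}\triangleq\{1,\ldots,m\}$ and
$A_{i}\in\mathbb{R}^{n\times n}$. The signal is specified by fixed dwell times
$d_{i}\ge0$ and by rates $\pi_{ij}\ge0$ for $j\ne i$. Put
$\pi_{ii}\triangleq-\sum_{j\ne i}\pi_{ij}$. After entering mode $i$, the
signal is frozen for a time $d_{i}$. From then on it moves to mode $j\ne i$ at
rate $\pi_{ij}$.

In detail, $r(t)=r_{k}$ on $[t_{k},t_{k+1})$, where
\begin{equation*}
  t_{0}=0,\qquad s_{k}\triangleq t_{k}+d_{r_{k}},\qquad
  t_{k+1}=s_{k}+\eta_{k}.
\end{equation*}
Thus $s_{k}$ is the end of a fixed dwell interval, and $\eta_{k}$ is the
random dwell time that follows it. Given the history up to $t_{k}$, with
$r_{k}=i$, the law of $(\eta_{k},r_{k+1})$ is
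\begin{equation}
  \label{eq:law}
  \begin{aligned}
    \Pr\{\eta_{k}>s\}&=e^{\pi_{ii}s},\\
    \Pr\{\eta_{k}\in ds,\ r_{k+1}=j\}&=\pi_{ij}e^{\pi_{ii}s}\,ds
  \end{aligned}
\end{equation}
for $s\ge0$ and $j\ne i$. If $\pi_{ii}=0$, mode $i$ is absorbing. In that case
$\eta_{k}=\infty$, and we set $t_{l}=s_{l}=\infty$ for all $l>k$. Since the
rates are bounded, $t_{k}\to\infty$ almost surely.

\begin{definition}
  \label{dfn:stable}
  System \eqref{eq:sys} is stochastically stable when the cost
  \begin{equation*}
    C_{i}(x_{0})\triangleq
    \E\left\{\int_{0}^{\infty}\norm{x(t)}^{2}dt \;\Big|\; x_{0},\ r_{0}=i\right\}
  \end{equation*}
  is finite for every $x_{0}\in\mathbb{R}^{n}$ and every $i\in\mathcal{M}$.
\end{definition}

\begin{remark}
  The model and the notion of stability are those of \cite{XLSM}, and
  \eqref{eq:law} is the integrated form of the transition rule given there.
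  Absorbing modes are left out of the main argument of \cite{XLSM} and are
  discussed in a remark. Here they are allowed throughout.
\end{remark}

\section{Stability Analysis}
\label{sec:analysis}

The analysis has two steps. The first derives a recursion for the cost
accumulated between the instants $s_{k}$. The second reads both directions of
the criterion from that recursion.

\subsection{A Recursion for the Cost}

For $i\in\mathcal{M}$, let $D_{i}\triangleq e^{A_{i}d_{i}}$ and
\begin{equation*}
  W_{i}\triangleq\int_{0}^{d_{i}}e^{A_{i}^{T}s}e^{A_{i}s}\,ds\ge0,\qquad
  Q_{i}\triangleq I+\sum_{j\ne i}\pi_{ij}W_{j}>0.
\end{equation*}
A fixed dwell interval in mode $i$ that starts at state $y$ ends at state
$D_{i}y$ and costs $y^{T}W_{i}y$. For $z\in\mathbb{R}^{n}$ and
$k=0,1,\ldots,\infty$, with $s_{\infty}\triangleq\infty$, define
\begin{equation*}
  J_{i}^{k}(z)\triangleq
  \E\left\{\int_{s_{0}}^{s_{k}}\norm{x(t)}^{2}dt
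    \;\Big|\; x(s_{0})=z,\ r_{0}=i\right\}.
\end{equation*}
Here $s_{0}=d_{i}$, so the condition $x(s_{0})=z$ just means
$x_{0}=D_{i}^{-1}z$. We have $J_{i}^{0}=0$, and
$J_{i}^{k}\uparrow J_{i}^{\infty}$ by monotone convergence. Moreover,
\begin{equation}
  \label{eq:cost}
  C_{i}(x_{0})=x_{0}^{T}W_{i}x_{0}+J_{i}^{\infty}(D_{i}x_{0}).
\end{equation}
As $D_{i}$ is invertible, the system is stochastically stable exactly when
$J_{i}^{\infty}(z)<\infty$ for all $i$ and $z$.

\begin{lemma}
  \label{lem:rec}
  Let $i\in\mathcal{M}$ and $z\in\mathbb{R}^{n}$, and write
  $y=y(s)\triangleq e^{A_{i}s}z$. For $k=0,1,\ldots,\infty$, with
  $\infty+1=\infty$,
  \begin{equation}
    \label{eq:rec}
    J_{i}^{k+1}(z)=\int_{0}^{\infty}e^{\pi_{ii}s}
    \Big[y^{T}Q_{i}y+\sum_{j\ne i}\pi_{ij}J_{j}^{k}(D_{j}y)\Big]ds.
  \end{equation}
\end{lemma}

\begin{IEEEproof}
  If mode $i$ is absorbing, both sides equal
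  $\int_{0}^{\infty}\norm{y}^{2}ds$. Otherwise, split $[s_{0},s_{k+1})$ at the
  first switching instant $t_{1}$.

  We have $x(s_{0}+s)=y(s)$ on the event $\{\eta_{0}>s\}$, which has
  probability $e^{\pi_{ii}s}$. By Tonelli's theorem, the expected cost of
  $[s_{0},t_{1})$ is
  \begin{equation*}
    \int_{0}^{\infty}e^{\pi_{ii}s}\,y^{T}y\,ds.
  \end{equation*}

  Next, condition on $\eta_{0}=s$ and $r_{1}=j$. Then $x(t_{1})=y(s)$, so
  $[t_{1},s_{1})$ costs $y^{T}W_{j}y$ and $x(s_{1})=D_{j}y$. By
  \eqref{eq:law}, the signal after $t_{1}$ has the law of a signal started in
  mode $j$, so $[s_{1},s_{k+1})$ has conditional expected cost
  $J_{j}^{k}(D_{j}y)$. Averaging over $(\eta_{0},r_{1})$ shows that the
  expected cost of $[t_{1},s_{k+1})$ is
  \begin{equation*}
    \sum_{j\ne i}\int_{0}^{\infty}\pi_{ij}e^{\pi_{ii}s}
    \big[y^{T}W_{j}y+J_{j}^{k}(D_{j}y)\big]ds.
  \end{equation*}
  The two contributions add up to \eqref{eq:rec}.
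\end{IEEEproof}

\begin{remark}
  Every integrand above is nonnegative. Hence \eqref{eq:rec} holds in
  $[0,\infty]$ without any stability or integrability assumption.
\end{remark}

\subsection{Stability Result}

The criterion of \cite[Theorem~1]{XLSM} now follows by elementary calculus.

\begin{theorem}[Xiong, Lam, Shu and Mao]
  \label{thm:main}
  Stochastic stability of system \eqref{eq:sys} is equivalent to the existence
  of $P_{1},\ldots,P_{m}\in\mathbb{S}^{+}$ satisfying
  \begin{equation}
    \label{eq:lmi}
    A_{i}^{T}P_{i}+P_{i}A_{i}+\pi_{ii}P_{i}
    +\sum_{j\ne i}\pi_{ij}e^{A_{j}^{T}d_{j}}P_{j}e^{A_{j}d_{j}}<0
  \end{equation}
  for every $i\in\mathcal{M}$.
\end{theorem}

\begin{IEEEproof}
  For symmetric matrices $P_{1},\ldots,P_{m}$, put
  \begin{align*}
    L_{i}&\triangleq A_{i}^{T}P_{i}+P_{i}A_{i}+\pi_{ii}P_{i},\\
    M_{i}&\triangleq Q_{i}+\sum_{j\ne i}\pi_{ij}D_{j}^{T}P_{j}D_{j}.
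  \end{align*}
  The left side of \eqref{eq:lmi} is $R_{i}(P)\triangleq L_{i}+M_{i}-Q_{i}$.
  With $y=e^{A_{i}s}z$ as before, the product rule gives
  \begin{equation}
    \label{eq:der}
    \frac{d}{ds}\big[e^{\pi_{ii}s}\,y^{T}P_{i}y\big]
    =e^{\pi_{ii}s}\,y^{T}L_{i}y.
  \end{equation}

  ($\Leftarrow$) Let $P_{i}\in\mathbb{S}^{+}$ satisfy \eqref{eq:lmi}. After
  multiplying all the $P_{i}$ by one large constant, we may assume that
  $R_{i}(P)\le-Q_{i}$, that is, $M_{i}\le-L_{i}$, for every $i$. We claim that
  \begin{equation}
    \label{eq:bound}
    J_{i}^{k}(z)\le z^{T}P_{i}z\quad\text{for all $i$, $z$ and finite $k$.}
  \end{equation}
  This is clear for $k=0$. If it holds for $k$, then \eqref{eq:rec} and
  \eqref{eq:der} give
  \begin{align*}
    J_{i}^{k+1}(z)
    &\le\sup_{t\ge0}\int_{0}^{t}e^{\pi_{ii}s}\,y^{T}M_{i}y\,ds\\
    &\le\sup_{t\ge0}\big[z^{T}P_{i}z-e^{\pi_{ii}t}\,y(t)^{T}P_{i}y(t)\big]
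    \le z^{T}P_{i}z.
  \end{align*}
  This proves \eqref{eq:bound}. Letting $k\to\infty$ yields
  $J_{i}^{\infty}(z)\le z^{T}P_{i}z<\infty$, so the system is stochastically
  stable.

  ($\Rightarrow$) Let the system be stochastically stable. For $r_{0}=i$, the
  trajectory depends linearly on $z=x(s_{0})$, and $J_{i}^{\infty}(z)<\infty$
  is its squared norm in $L^{2}$ with respect to probability and time
  $t\ge s_{0}$. Hence $J_{i}^{\infty}(z)=z^{T}P_{i}z$, where $P_{i}$ is the
  Gram matrix of the trajectories issued from the $n$ coordinate vectors.
  Trajectories are continuous, so $J_{i}^{\infty}(z)>0$ for $z\ne0$, and
  $P_{i}\in\mathbb{S}^{+}$. For $k=\infty$, \eqref{eq:rec} becomes
  \begin{equation*}
    z^{T}P_{i}z=\int_{0}^{\infty}e^{\pi_{ii}s}\,y(s)^{T}M_{i}y(s)\,ds.
  \end{equation*}
  Replace $z$ by $y(t)$, which turns $y(s)$ into $y(t+s)$, and multiply by
  $e^{\pi_{ii}t}$. For all $t\ge0$, this gives
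  \begin{equation*}
    e^{\pi_{ii}t}\,y(t)^{T}P_{i}y(t)
    =\int_{t}^{\infty}e^{\pi_{ii}s}\,y(s)^{T}M_{i}y(s)\,ds.
  \end{equation*}
  The integral is finite and its integrand is continuous. Differentiating at
  $t=0$ and using \eqref{eq:der}, we get $z^{T}L_{i}z=-z^{T}M_{i}z$ for all
  $z$. Both matrices are symmetric, so $L_{i}=-M_{i}$. Therefore
  $R_{i}(P)=-Q_{i}<0$, which is \eqref{eq:lmi}.
\end{IEEEproof}

\begin{remark}
  \label{rem:cost}
  For a stochastically stable system, the proof also determines the cost. Let
  $P_{i}^{*}$ be the matrices built in the necessity part. They satisfy the
  linear equations
  \begin{equation}
    \label{eq:lyap}
    R_{i}(P^{*})=-Q_{i},\qquad i\in\mathcal{M},
  \end{equation}
  and \eqref{eq:cost} gives
  \begin{equation}
    \label{eq:exact}
    C_{i}(x_{0})=x_{0}^{T}\big(W_{i}+D_{i}^{T}P_{i}^{*}D_{i}\big)x_{0}.
  \end{equation}
  Equations \eqref{eq:lyap} have no other symmetric solution. Indeed, suppose
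  that $H_{1},\ldots,H_{m}$ are symmetric and $R_{i}(H)=0$ for all $i$. For
  small $\varepsilon>0$, the matrices $P_{i}^{*}\pm\varepsilon H_{i}$ are
  positive definite and solve \eqref{eq:lyap}. The sufficiency part applies to
  them without scaling and gives $P_{i}^{*}\le P_{i}^{*}\pm\varepsilon H_{i}$.
  Hence $H_{i}=0$.
\end{remark}

\section{Illustrative Example}
\label{sec:example}

The objects in the proof can be computed by hand for a scalar system with one
stable and one unstable mode. Take $A_{1}=-1/2$, $A_{2}=1/4$ and
$\pi_{12}=\pi_{21}=1$. Condition \eqref{eq:lmi} reads
\begin{equation*}
  e^{d_{2}/2}P_{2}<2P_{1},\qquad e^{-d_{1}}P_{1}<\tfrac{1}{2}P_{2}.
\end{equation*}
Positive solutions exist exactly when $e^{d_{2}/2-d_{1}}<1$, so the stability
region is $d_{2}<2d_{1}$.

Choose the point $d_{1}=\ln2$, $d_{2}=2\ln(3/2)$ of this region. Then
$D_{1}^{2}=1/2$, $D_{2}^{2}=3/2$, $W_{1}=1/2$ and $W_{2}=1$, so that $Q_{1}=2$
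and $Q_{2}=3/2$. Writing $J_{i}^{k}(z)=p_{i,k}z^{2}$ turns \eqref{eq:rec} into
\begin{equation*}
  p_{1,k+1}=1+\tfrac{3}{4}p_{2,k},\qquad p_{2,k+1}=3+p_{1,k}.
\end{equation*}
Starting from zero, the iterates increase to $P_{1}^{*}=13$ and
$P_{2}^{*}=16$. Formula \eqref{eq:exact} gives $C_{1}(x_{0})=7x_{0}^{2}$ and
$C_{2}(x_{0})=25x_{0}^{2}$.

These values can be checked directly, because the modes alternate. From a unit
state, a complete stay in mode~1 has mean cost $3/4$ and multiplies the mean
square of the state by $1/4$. The corresponding numbers for mode~2 are $4$ and
$3$. Summing a geometric series over complete cycles gives
\begin{equation*}
  C_{1}(1)=\frac{\frac34+\frac14\cdot4}{1-\frac34}=7,\qquad
  C_{2}(1)=\frac{4+3\cdot\frac34}{1-\frac34}=25.
\end{equation*}

\section{Conclusions}
\label{sec:conclusions}

The stability criterion of \cite{XLSM} for switched linear systems with fixed
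plus exponential dwell times has been proved directly on the original system.
Charging each fixed dwell interval to the preceding switch leads to a single
recursion for the cost. A suitably scaled solution of the matrix inequalities
bounds all its iterates. Conversely, when the iterates have a finite limit,
that limit solves the inequalities and determines the cost exactly.

\end{document}
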